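# How Many Features Does Kernel Bayes' Rule Need to Serve Every Prior?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Bayes' rule returns a posterior embedding that is linear in features of the observation. In filtering, one feature map is learned and then reused while the prior changes at every step. We determine how large such a map must be to reach root mean squared error $\varepsilon$ for every prior. With $K$ latent states, the worst case over likelihoods is asymptotic to $\frac{K}{(K-1)!}(\pi^{-1}\log\frac1\varepsilon)^{2K-2}$, even for a scalar posterior mean, which needs one feature when the prior is fixed. For a bounded latent variable in $\mathbb R^d$ with Gaussian noise, the answer has order $\log^{3d/2}(1/\varepsilon)$, and we again find the exact constant. Finally, we construct rapidly mixing state-space models in which the kernel Bayes filter needs $K^{\Omega(\log(1/\varepsilon))}$ features, however they are learned. With kernel features it needs that many training points, whatever the kernel.

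## 1. Introduction

Bayesian inference separates what is believed about a latent variable from the way it is observed. A likelihood can therefore be modeled once and combined with many priors. Filtering depends on this, since each time step supplies a new prior for the same observation model.

*Kernel Bayes' rule (KBR)* carries out the update when the likelihood is known only through samples (Fukumizu et al., 2013). Song et al. (2016) recast it as a regression with thresholded weights. Xu et al. (2022) generalized this to *importance-weighted KBR (IW-KBR)* and replaced the kernel features of the observation by the outputs of a neural network. The loss for training that network depends on the prior. In their filtering experiments, Xu et al. train it once, under the training distribution, reasoning that retraining at every step would be costly and redundant.

This raises a basic question: **how many features are needed if one feature map must serve every prior?** Reuse need not lose information, because the features that are optimal for the training distribution can be sufficient statistics. However, IW-KBR accesses its features through a linear map, whereas Bayes' rule divides by a normalizer that depends on both the prior and the observation.

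We compute the cost of imitating this division linearly. We obtain the exact asymptotics, including the leading constant, for finite latent spaces and for Gaussian observations of a bounded latent variable. We then show that the cost is superpolynomial in the number of states and the inverse error jointly. This holds even for the priors arising in a rapidly mixing filter, all close to the training distribution. Our lower bounds cover every measurable feature map, including maps designed with full knowledge of the model.

Section 2 reviews IW-KBR and defines the problem. Section 3 gives the two asymptotic formulas, Section 4 treats the kernel Bayes filter, and Section 5 discusses related work. The longer proofs are in the appendix.

## 2. Background and preliminaries

**Posterior embeddings:** Let $g(x|z)$ be the density of an observation $X\in\mathcal X$ given a latent $Z\in\mathcal Z$. Let $\phi:\mathcal Z\to\mathcal H$ be a measurable map into a real separable Hilbert space, with $\|\phi\|\le1$. For a prior $\Pi$, the marginal density and the posterior embedding are
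$$
q_\Pi(x)=\int g(x|z)\,\Pi(dz),\qquad \mu_\Pi(x)=\frac1{q_\Pi(x)}\int\phi(z)g(x|z)\,\Pi(dz).
$$

**Importance-weighted KBR:** The training pairs $(x_i,z_i)_{i=1}^n$ have likelihood $g$ and latent marginal $P$. Given features $\psi:\mathcal X\to\mathbb R^D$ and estimates $\hat r_i\ge0$ of $(d\Pi/dP)(z_i)$, IW-KBR returns $\hat A\psi(x)$, where
$$
\hat A=\operatorname*{argmin}_{A:\mathbb R^D\to\mathcal H\text{ linear}}\ \frac1n\sum_{i=1}^n\hat r_i\|\phi(z_i)-A\psi(x_i)\|^2+\lambda\|A\|_{\rm HS}^2 .
$$
With a kernel $k$ on $\mathcal X$, both IW-KBR and the original KBR return a linear function of $(k(x_1,x),\dots,k(x_n,x))$. They thus have the same form, with $D=n$.

**Reusing features:** Define
$$
\operatorname{err}(\psi,\Pi)^2=\inf_A\int\|\mu_\Pi(x)-A\psi(x)\|^2q_\Pi(x)\,dx .
$$
No choice of weights or regularization achieves a smaller error with the features $\psi$. Conversely, suppose that $\psi$ is bounded, $\Pi\ll P$ and the weights are exact. By the law of large numbers, IW-KBR attains this error when $n\to\infty$ and then $\lambda\to0$. We study
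$$
D(\varepsilon)=\min\{D:\text{some measurable }\psi:\mathcal X\to\mathbb R^D\text{ has }\operatorname{err}(\psi,\Pi)\le\varepsilon\text{ for all }\Pi\}.
$$

**Prior correction:** Suppose $|\mathcal Z|=K$ and $P$ has full support. Put $p_z(x)=P(Z=z\mid X=x)$ and $r_z=\Pi(z)/P(z)$. The standard correction formula (Saerens et al., 2002) is
$$
\mu_\Pi(x)=\frac{\sum_z\phi(z)r_zp_z(x)}{\sum_zr_zp_z(x)}.\tag{1}
$$
The $K$ features $p_z$ therefore suffice for all priors if a division is allowed. They also have zero linear error at $\Pi=P$, so the unregularized population training loss gains nothing from further features.

## 3. Features for All Priors

In this section the model is fixed and $\varepsilon\to0$.

### 3.1 Finite Latent Spaces

**Theorem 3.1.** *Let $|\mathcal Z|=K\ge2$ and let $\phi$ be nonconstant. Uniformly over observation spaces and likelihoods,*
$$
D(\varepsilon)\le(1+o(1))\,\frac{K}{(K-1)!}\left(\frac{\log(1/\varepsilon)}{\pi}\right)^{2K-2}.
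$$
*There is a likelihood on $\mathbb R^{K-1}$, independent of $\varepsilon$ and $\phi$, for which equality holds.*

The proof is in Appendices A.1–A.3. The upper bound does not involve the dimension of the observation, so it covers images. The formula also does not involve $\phi$. To first order, the posterior probability of a single state costs as many features as the whole posterior distribution.

### 3.2 Gaussian Observations

We next allow a continuous latent variable, with the observation model used in the low-dimensional filtering experiments of Xu et al. (2022).

**Assumption 3.2.** The set $\mathcal Z\subset\mathbb R^d$ is compact, and its convex hull $C$ has nonempty interior. The map $\phi$ is injective, and $X\mid Z\sim\mathcal N(Z,\sigma^2I)$.

Injectivity holds for the linear kernel and for every characteristic kernel. Write $C-C=\{z-z':z,z'\in C\}$.

**Theorem 3.3.** *Under Assumption 3.2,*
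$$
D(\varepsilon)=(1+o(1))\,\frac{d!}{\Gamma(1+3d/2)}\,\frac{\operatorname{vol}(C-C)}{\sigma^d}\left(\frac{\log(1/\varepsilon)}{\pi}\right)^{3d/2}.
$$

This is proved together with Theorem 3.1. Only the convex hull matters, so the three corners of a triangle cost as much, to first order, as the whole triangle. For a latent on the unit circle, $D(\varepsilon)\sim4\log^3(1/\varepsilon)/(3\pi^2\sigma^2)$.

### 3.3 Interpretation of the Constants

Both formulas count pairs of a position and a frequency. Let $t$ be the sufficient statistic, and let $e^{-J(t)}$ be, roughly, the smallest density that any latent value assigns to it. Posterior embeddings carry the frequency $\xi$ with amplitude about $e^{-\pi\|\xi\|}$, for a norm determined by the latent space. The pair $(t,\xi)$ is thus visible at accuracy $\varepsilon$ when
$$
J(t)+2\pi\|\xi\|\le2\log(1/\varepsilon).
$$
The proofs show that $D(\varepsilon)$ is asymptotic to the volume of this region divided by $(2\pi)^{\dim t}$. The main step in the lower bound expresses a localized wave at almost every such pair as a controlled signed mixture of posterior means.

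## 4. Kernel Bayes Filter

Theorem 3.1 fixes $K$ and allows extreme priors. We now let $K$ grow and consider only the priors that a filter encounters.

In a hidden Markov model, the prior at time $t$ is the law $\Pi_t$ of $Z_t$ given $X_{1:t-1}$, and the exact filter is $\mu_{\Pi_t}(X_t)$. A *filter with $D$ fixed features* is any estimator $A_t\psi(X_t)$ with $\psi:\mathcal X\to\mathbb R^D$ and $A_t$ linear. Both $\psi$ and $A_t$ may depend on the model and on training data independent of the test sequence. In addition, $A_t$ may depend arbitrarily on $X_{1:t-1}$. This includes the kernel Bayes filter in Algorithm 2 of Xu et al. (2022), with either kernel features or reused neural features.

**Theorem 4.1.** *Let $0<\delta<1$, and let $m\ge1$ and $K>2m$ be integers. There are a stationary hidden Markov model with at most $K$ states and stationary law $P$, and a map $\phi:\mathcal Z\to\{0,1\}$, with the following properties.*

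1. *At each step the chain restarts from $P$ with probability at least $4/5$. Every predictive law satisfies $|\Pi_t(z)/P(z)-1|\le\delta$ for all $z$.*
2. *Every filter with $D\le\frac12(K/4m)^m$ fixed features satisfies, at every $t\ge2$,*
$$
\Big(\mathbb E\big|A_t\psi(X_t)-\mu_{\Pi_t}(X_t)\big|^2\Big)^{1/2}>\frac14\Big(\frac\delta{41}\Big)^m .
$$

The proof is in Appendix A.4. The dependence on $K$ is matched by a simple construction.

**Proposition 4.2.** *For any likelihood with $K$ states, the $\binom{K+m-1}{m}$ monomials of degree $m$ in $(p_z(x))_z$ have error at most $\delta^m$ for every prior with $\max_z|r_z-1|\le\delta<1$.*

*Proof.* The denominator $u$ in (1) satisfies $|1-u|\le\delta$. Replacing $1/u$ by $\sum_{j<m}(1-u)^j$ gives $(1-(1-u)^m)\mu_\Pi$. This is a polynomial of degree at most $m$ in $p$, and it can be made homogeneous using $\sum_zp_z=1$. ∎

For fixed $\delta$ and $\varepsilon<1/4$, the worst-case number of features therefore grows in $K$ with an exponent between
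$$
\left\lfloor\frac{\log(1/4\varepsilon)}{\log(41/\delta)}\right\rfloor\quad\text{and}\quad\left\lceil\frac{\log(1/\varepsilon)}{\log(1/\delta)}\right\rceil .
$$
For kernel features, $D$ is the length of the training sequence. Taking $m=\lfloor\log(K/4)/\log(41/\delta)\rfloor$ in Theorem 4.1 gives the following.

**Corollary 4.3.** *Fix $\delta\in(0,1)$. There is $c>0$ such that, for all large $K$, some model with at most $K$ states and property 1 forces the kernel Bayes filter to use at least $K^{c\log K}$ training points to reach error $1/K$. This holds for every observation kernel and all regularization parameters.*

In the same models, (1) performs the exact update with at most $K$ features. The obstruction thus comes from the linear readout. Rescaling the IW-KBR output weights to sum to one does not supply the missing division. Their sum is the regression of the constant $1$ on $\psi$, which tends to $1$ in the limit described in Section 2 whenever the features span the constants.

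## 5. Related Work on Linear Approximation

The rates of Fukumizu et al. (2013) and Xu et al. (2022) concern a fixed prior, under smoothness assumptions that tie its posterior to the kernel. We know of no earlier bounds on $D(\varepsilon)$. Huang et al. (2024) identify features that are universal for families of inference tasks through a local analysis of a joint distribution. Their criterion differs from uniform accuracy over priors.

For $K=2$, the posterior is a rescaled Cauchy kernel in the prior odds and the likelihood ratio. The order $\log^2(1/\varepsilon)$ is then expected from rank bounds based on Zolotarev numbers (Beckermann and Townsend, 2017), or from exponential sums for $1/u$ (Braess and Hackbusch, 2005). Theorem 3.1 gives the exact constant for every $K$, with a matching lower bound, under an error measure that changes with the prior.

Counting dimensions by position–frequency volume is a classical idea for integral operators; see Widom (1963). Sharp width asymptotics are also known for the full unit ball of bounded holomorphic functions restricted to a fixed compact set (Nivoche, 2004; Bandtlow and Nivoche, 2022). Our upper bounds follow these traditions. Lower bounds for the full ball do not apply here, since the posteriors in Theorem 3.1 form only a $(K-1)$-parameter family.

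Our lower bounds end with a standard orthogonality argument, used for linear and kernel methods by Barron (1993) and Kamath et al. (2020), and explained by Hsu (2025). Our contribution at that step is to extract the orthonormal systems from the posteriors of one likelihood.

## 6. Conclusion

Reusing features across priors has an approximation cost that no training procedure can remove. We found its exact asymptotics in two models and showed that it rules out polynomial sample complexity for the kernel Bayes filter in general. The lower bounds do not apply if the features are retrained for each prior, or if the readout divides as in (1).

Two questions remain open. We have not determined the exact exponent in Section 4, nor the growth in $K$ at fixed $\varepsilon$ when the priors are unrestricted.

## A. Proof of Theorems

All our lower bounds use the following standard fact.

**Lemma A.1.** *If $u_1,\dots,u_N$ are orthonormal and $\dim V\le D$, then $\frac1N\sum_k\operatorname{dist}(u_k,V)^2\ge1-D/N$.*

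*Proof.* By Bessel's inequality, the squared norms of the projections of the $u_k$ onto $V$ sum to at most $\dim V$. ∎

### A.1 Common Setting for Theorems 3.1 and 3.3

Put $L=2\log(1/\varepsilon)$. Let $\Theta\subset\mathbb R^d$ be compact with affine span $\mathbb R^d$. Let $\|\cdot\|_\Delta$ be the norm with unit ball $\Delta=\operatorname{conv}\Theta-\operatorname{conv}\Theta$. Its dual norm is $|y|_\Theta=\max_{\theta,\theta'\in\Theta}(\theta-\theta')\cdot y$. For a probability measure $\nu$ on $\Theta$, set
$$
F_\nu(t)=\frac{\int\phi(\theta)e^{\theta\cdot t}\,\nu(d\theta)}{\int e^{\theta\cdot t}\,\nu(d\theta)}.
$$

**Finite case.** Let $d=K-1$, and identify the states $0,\dots,d$ with $\Theta=\{0,e_1,\dots,e_d\}$. With the convention $t_0=0$, put $J(t)=|t|_\Theta=\max_zt_z-\min_zt_z$. For the lower bound we use the likelihood
$$
g(t|z)=c_z\,\frac{e^{t_z}}{\sum_{z'}e^{t_{z'}}}\,(1+|t|)^{-K},\qquad t\in\mathbb R^d,
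$$
where $c_z$ normalizes the density.

**Gaussian case.** Put $t=x/\sigma$, $\Theta=\mathcal Z/\sigma$ and $J(t)=|t|^2/2$. The density of $t$ satisfies $|\log g(t|\theta)+J(t)|=O(1+|t|)$.

For both likelihoods, the posterior embeddings are exactly the functions $F_\nu$. The correspondence is $\nu(z)\propto c_z\Pi(z)$ in the first case and $\nu(d\theta)\propto e^{-|\theta|^2/2}\Pi(d\theta)$ in the second. Moreover, for every prior,
$$
q_\Pi(t)\ge e^{-J(t)-o(L)}\quad\text{on }\{J\le2L\}.\tag{2}
$$

Define
$$
W(L)=\frac{\operatorname{vol}\{(t,\xi):J(t)+2\pi\|\xi\|_\Delta\le L\}}{(2\pi)^d}=\frac{\operatorname{vol}\Delta}{(2\pi)^{2d}}\int(L-J(t))_+^d\,dt .
$$
The difference body of a $d$-simplex has $\binom{2d}d$ times the volume of the simplex (Rogers and Shephard, 1957). In the finite case this gives $\operatorname{vol}\Delta=\binom{2d}d/d!$. The set $\{J\le1\}$ splits, according to which $t_z$ is smallest, into $d+1$ unimodular images of the unit cube. The integral is therefore $(d+1)L^{2d}/\binom{2d}d$, and
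$$
W(L)=\frac{d+1}{d!}\Big(\frac L{2\pi}\Big)^{2d}.
$$
In the Gaussian case, polar coordinates give
$$
W(L)=\frac{d!\,\operatorname{vol}\Delta}{\Gamma(1+3d/2)}\Big(\frac L{2\pi}\Big)^{3d/2}.
$$
These are the expressions in the two theorems, so it remains to compare $D(\varepsilon)$ with $W(L)$.

**Conventions.** Fix $\gamma\in(0,1/4]$, which is sent to zero at the end. Implicit constants may depend on $\Theta$, $\phi$ and $\gamma$, but not on the prior, cube or frequency. A quantity is *negligible* if it is $O(e^{-cL^{6/5}})$ for some $c>0$. We write $\hat G(\xi)=\int G(t)e^{-i\xi\cdot t}dt$.

**Cubes and windows.** Set
$$
\ell=L^{1/4},\qquad b=L^{1/5},\qquad \ell'=\ell+2b,\qquad \tau=L^{-2/5}.
$$
Throughout, $B$ denotes an axis-parallel cube with side $\ell$ and center $t_B$. If $B$ meets $\{J\le2L\}$, then $J$ varies by $O(L^{3/4})=o(L)$ on $B$.

Let $B^+$ be the concentric cube of side $\ell'$. Let $\chi_B$ be the convolution of $1_{B^+}$ with the $\mathcal N(0,\tau^2I)$ density. This function is entire. Since $b^2/\tau^2=L^{6/5}$, the Gaussian formula and its tail bounds give:

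- **(W1)** On $B$, both $1-\chi_B$ and $\nabla\chi_B$ are negligible.
- **(W2)** At sup-norm distance $u\ge b$ from $B^+$, we have $\chi_B+|\nabla\chi_B|=O(\tau^{-1}e^{-u^2/4\tau^2})$, which is negligible.
- **(W3)** For real $t,y$, we have $|\chi_B(t+iy)|\le e^{|y|^2L^{4/5}/2}\chi_B(t)$.

**Counting.** Let $\ell_1,\ell_2\in\{\ell,\ell'\}$ and fix $\kappa>0$. Then
$$
\#\Big\{(t,\xi)\in\ell_1\mathbb Z^d\times\tfrac{2\pi}{\ell_2}\mathbb Z^d:\ J(t)+2\pi\|\xi\|_\Delta\le\kappa L\Big\}=(1+o(1))\,W(\kappa L).\tag{3}
$$
Indeed, each lattice cell has volume $(1+o(1))(2\pi)^d$. Divide $\xi$ by $L$, and divide $t$ by $L$ in the finite case or by $\sqrt L$ in the Gaussian case. The region becomes a fixed convex body and the mesh tends to zero. For the same reason, (3) remains true after deleting finitely many fixed slabs $\{|a\cdot\xi|<1\}$ with $a\ne0$.

### A.2 Proof of the Upper Bounds

For a space $V$ of real functions, $V\otimes\mathcal H$ denotes the combinations of its elements with coefficients in $\mathcal H$. If $\psi$ lists a basis of $V$, these are the functions $A\psi$.

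**Lemma A.2.** *Let $0\le R\le L$. Let $T_R$ be the space of real trigonometric polynomials with frequencies $\xi\in\frac{2\pi}{\ell'}\mathbb Z^d$ satisfying $\|\xi\|_\Delta\le R$. On any cube $B$, every $F_\nu$ is uniformly within $e^{-(1-\gamma)\pi R+o(L)}$ of an element of $T_R\otimes\mathcal H$.*

*Proof.* The phases $\theta\cdot y$, for $\theta\in\Theta$, lie in an interval of length $|y|_\Theta$. If $|y|_\Theta<\pi$, it follows that
$$
\Big|\int e^{\theta\cdot(t+iy)}d\nu\Big|\ge\cos(|y|_\Theta/2)\int e^{\theta\cdot t}d\nu .
$$
Thus $F_\nu$ extends holomorphically to this tube, with norm at most $1/\cos(|y|_\Theta/2)$.

Put $G=\chi_BF_\nu$. Given $\xi$, choose $y$ with $|y|_\Theta=(1-\gamma)\pi$ and $\xi\cdot y=-(1-\gamma)\pi\|\xi\|_\Delta$. The Gaussian decay of $G$ allows us to shift the Fourier integral to $\mathbb R^d+iy$. By (W3),
$$
\|\hat G(\xi)\|\le e^{-(1-\gamma)\pi\|\xi\|_\Delta+o(L)}.
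$$
Poisson summation gives
$$
\sum_{k\in\mathbb Z^d}G(t+\ell'k)=\ell'^{-d}\sum_{\xi\in(2\pi/\ell')\mathbb Z^d}\hat G(\xi)e^{i\xi\cdot t}.
$$
For $t\in B$, the left side differs negligibly from $F_\nu(t)$, by (W1) and (W2). On the right, the terms with $\|\xi\|_\Delta>R$ contribute at most $(1+R)^de^{-(1-\gamma)\pi R+o(L)}$. The other terms form an element of $T_R\otimes\mathcal H$. ∎

Put $\kappa=(1+2\gamma)/(1-\gamma)\le2$, and tile $\mathbb R^d$ by cubes $B$ centered on $\ell\mathbb Z^d$. Define
$$
V_0=\bigoplus_{B:\,J(t_B)\le\kappa L}1_B\,T_{R_B},\qquad R_B=\frac{\kappa L-J(t_B)}{2\pi}.
$$
By (3), $\dim V_0\le(1+o(1))W(\kappa L)$. Approximate $F_\nu$ by Lemma A.2 on these cubes and by zero elsewhere. The resulting $\tilde F_\nu\in V_0\otimes\mathcal H$ satisfies
$$
\|F_\nu(t)-\tilde F_\nu(t)\|^2\le e^{o(L)}\min\{1,\ e^{J(t)-(1+2\gamma)L}\}\quad\text{for all }t.\tag{4}
$$
On the selected cubes, this follows from $2(1-\gamma)\pi R_B\ge\max\{0,(1+2\gamma)L-J(t_B)\}$. On the others, the error is at most $1$ and $J(t)\ge\kappa L-o(L)$.

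*Proof of the upper bound in Theorem 3.3.* Let $\alpha=(1+\gamma)/(1+2\gamma)<1$, and use $\min\{1,u\}\le u^\alpha$ in (4). For every prior, the squared error is at most
$$
e^{-(1+\gamma)L+o(L)}\int e^{-(1-\alpha)|t|^2/2+O(1+|t|)}dt .
$$
This is at most $e^{-L}=\varepsilon^2$ for large $L$. Hence $D(\varepsilon)\le(1+o(1))W(\kappa L)$, and $\kappa\to1$ as $\gamma\to0$. ∎

*Proof of the upper bound in Theorem 3.1.* Let $g$ be any likelihood, and put $\bar g(x)=\sum_zg(x|z)$, so that $\int\bar g=K$. Where $\bar g>0$, define
$$
v_z=g(x|z)/\bar g(x),\qquad\tilde v_z=\max\{v_z,e^{-2L}\},\qquad t_z(x)=\log(\tilde v_z/\tilde v_0).
$$
Then $J(t(x))\le2L$. For a prior $\Pi$, put $u=\sum_z\Pi(z)v_z$ and $\tilde u=\sum_z\Pi(z)\tilde v_z\le1$. We have $q_\Pi=\bar gu$ and $0\le\tilde u-u\le e^{-2L}$. Where $u>0$,
$$
u\,\|\mu_\Pi(x)-F_\Pi(t(x))\|^2\le u\Big(\frac{2(\tilde u-u)}{\tilde u}\Big)^2\le4e^{-2L}.\tag{5}
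$$
It remains to approximate $F_\Pi$ on the cubes meeting $\{J\le2L\}$. Let $s_z(t)=\Pi(z)e^{t_z}/\sum_{z'}\Pi(z')e^{t_{z'}}$. Each $s_z$ varies by a factor of at most $e^{O(\ell)}$ on a cube. We distinguish two types of cube, depending on $\Pi$.

*Cubes with $\min_zs_z(t_B)\ge e^{-\gamma L}$.* If $t=t(x)\in B$, then $\tilde u=\Pi(z)\tilde v_z/s_z(t)$ for every $z$. Since $\min_z\tilde v_z\le e^{-J(t)}$, we obtain $u\le\tilde u\le e^{\gamma L-J(t)+o(L)}$. By (4),
$$
u\,\|F_\Pi(t)-\tilde F_\Pi(t)\|^2\le e^{-(1+\gamma)L+o(L)}.\tag{6}
$$

*The remaining cubes.* For large $L$, some state $j$ has $s_j\le e^{-\gamma L/2}$ throughout $B$. Independently of $\Pi$, divide each cube into $O(\ell^d)$ cells, each with a center $c$ such that $|t-c|_\Theta\le1/5$ on the cell. Fix a state $j'\ne j$ depending only on $j$, and put
$$
y_z=e^{(t_z-c_z)-(t_{j'}-c_{j'})}-1 .
$$
On the cell we have $y_{j'}=0$ and $|y_z|\le1/4$, and
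$$
F_\Pi(t)=\frac{\sum_z\phi(z)s_z(c)(1+y_z)}{1+\sum_zs_z(c)y_z}.
$$
Consider this expression on the complex polydisc given by $|y_j|\le\frac14e^{\gamma L/2}$ and $|y_z|\le\frac12$ for $z\ne j,j'$. There $\sum_zs_z(c)|y_z|\le3/4$, so it is holomorphic with norm at most $7$.

By Cauchy's estimates, its Taylor term with multi-index $k$ has norm at most $7\cdot2^{-(|k|-k_j)}e^{-\gamma Lk_j/2}$ on the cell. Keep the terms with $k_j\le4/\gamma$ and all other $k_z\le2L$. The remainder is $O(4^{-L})$, so this approximation also satisfies (6).

Let $V_1$ be spanned by these monomials, restricted to their cells, for all cells and all $j$. There are $O(L^d)$ cells and $O(L^{d-1})$ monomials per cell. Hence $\dim V_1=O(L^{2d-1})=o(W(L))$.

Let $\psi(x)$ list a basis of $V_0+V_1$ evaluated at $t(x)$. This map does not depend on $\Pi$, and approximations can be chosen separately on each cube. Integrating (5) and (6) against $\bar g$ gives
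$$
\operatorname{err}(\psi,\Pi)^2\le K\big(8e^{-2L}+2e^{-(1+\gamma)L+o(L)}\big)\le\varepsilon^2
$$
for large $L$, uniformly in $g$ and $\Pi$. Letting $\gamma\to0$ completes the proof. ∎

### A.3 Proof of the Lower Bounds

Call a set $S=\{\theta_0,\dots,\theta_d\}\subset\Theta$ a *simplex* if it is affinely independent. Every $\xi\in\mathbb R^d$ then has a unique representation $\xi=\sum_zc_z(\xi)\theta_z$ with $\sum_zc_z(\xi)=0$. Put $\|\xi\|_S=\frac12\sum_z|c_z(\xi)|$.

**Lemma A.3.** *There is a finite family $\mathcal S$ of simplices such that $\min_{S\in\mathcal S}\|\xi\|_S\le(1+\gamma)\|\xi\|_\Delta$ for every $\xi$.*

*Proof.* Choose a finite set $\Theta'\subset\Theta$ dense enough that $\Delta'=\operatorname{conv}\Theta'-\operatorname{conv}\Theta'$ satisfies $\Delta\subset(1+\gamma)\Delta'$. We have
$$
2\|\xi\|_{\Delta'}=\min\Big\{\sum_{\theta\in\Theta'}|c_\theta|:\ \sum c_\theta\theta=\xi,\ \sum c_\theta=0\Big\}.
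$$
A basic optimal solution of this linear program has affinely independent support, which extends to a simplex in $\Theta'$. Let $\mathcal S$ consist of all simplices in $\Theta'$. ∎

In both theorems, $\phi$ is nonconstant on each $S\in\mathcal S$. Choose a unit vector $h_S\in\mathcal H$ such that $\langle\phi,h_S\rangle$ is nonconstant on $S$. On $S$ we can write $\langle\phi(\theta),h_S\rangle=a_0+a_S\cdot\theta$ with $a_S\ne0$. Put
$$
\Lambda(t)=\log\sum_{\theta\in S}e^{\theta\cdot t},\qquad f_S=a_0+a_S\cdot\nabla\Lambda .
$$
Every translate of $f_S$ is a posterior mean: $f_S(t-v)=\langle F_\nu(t),h_S\rangle$ when $\nu(\theta)\propto e^{-\theta\cdot v}$ on $S$. The next lemma builds localized waves from these translates.

**Lemma A.4.** *For $S\in\mathcal S$, a cube $B$ and $\|\xi\|_\Delta\le L$, there is $\beta\in L^1(\mathbb R^d;\mathbb C)$ such that*
$$
f_S*\beta=a_S\cdot\nabla\big(\chi_B\,e^{i\xi\cdot t}\big),\qquad\|\beta\|_1\le e^{\pi\|\xi\|_S+o(L)}.
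$$

*Proof.* Direct differentiation gives
$$
(-1)^{d-1}\Big(\sum_i\partial_i\Big)\partial_1\cdots\partial_d\log\Big(1+\sum_ie^{u_i}\Big)=\frac{d!\,e^{\sum_iu_i}}{(1+\sum_ie^{u_i})^{d+1}}=:\rho_0(u).
$$
This is the density of $(\log(E_i/E_0))_{i=1}^d$ for independent standard exponential variables $E_0,\dots,E_d$.

Let $M$ have rows $\theta_i-\theta_0$, and put $\rho(t)=|\det M|\rho_0(Mt)$. Then $\rho=\mathcal D\Lambda$ for a constant-coefficient differential operator $\mathcal D$, homogeneous of order $d+1\ge2$. In particular, $\mathcal Df_S=a_S\cdot\nabla\rho$. Since $\mathbb E[E_0^{-ic}]=\Gamma(1-ic)$, we have
$$
\hat\rho(\omega)=\prod_{z=0}^d\Gamma(1-ic_z(\omega)).
$$
The function $1/\Gamma$ is entire. Stirling's formula gives $|1/\Gamma(1-i\zeta)|=O((1+|\zeta|)e^{\pi|\operatorname{Re}\zeta|/2})$ for $|\operatorname{Im}\zeta|\le1$. By Cauchy's estimates, each derivative of $1/\hat\rho$ is therefore bounded by a polynomial in $|\omega|$ times $e^{\pi\|\omega\|_S}$.

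Put $G=\chi_Be^{i\xi\cdot t}$. Every derivative of $\hat G$ has Gaussian decay, so $\hat G/\hat\rho$ is the Fourier transform of a Schwartz function $\beta_0$. Set $\beta=\mathcal D\beta_0$. All derivatives of $f_S$ are bounded, and integration by parts gives
$$
f_S*\beta=(\mathcal Df_S)*\beta_0=a_S\cdot\nabla(\rho*\beta_0)=a_S\cdot\nabla G .
$$

Translating $B$ does not change $\|\beta\|_1$, so assume $t_B=0$. Then $\hat G(\xi+\omega)=\widehat{1_{B^+}}(\omega)e^{-\tau^2|\omega|^2/2}$, and the derivatives of $\widehat{1_{B^+}}$ of order at most $d$ are bounded by a power of $L$. Since $|\xi|=O(L)$, for $|k|\le d$ we obtain
$$
|\partial^k\hat\beta(\xi+\omega)|\le L^{O(1)}e^{\pi\|\xi\|_S}\,e^{O(|\omega|)-\tau^2|\omega|^2/2}.
$$
The last factor has $L^2$ norm at most $e^{O(\tau^{-2})}=e^{o(L)}$. Finally, Cauchy–Schwarz and Plancherel give $\|\beta\|_1=O\big(\sum_{|k|\le d}\|\partial^k\hat\beta\|_2\big)$. ∎

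*Proof of the lower bounds in Theorems 3.1 and 3.3.* Suppose that $\psi$ has $D$ components and error at most $\varepsilon=e^{-L/2}$ for every prior.

Take the cubes $B$ of side $\ell$ with $t_B\in\ell'\mathbb Z^d$ and $J(t_B)\le L$. For each of them, all the others lie at sup-norm distance at least $b$ from $B^+$. Let $\mathcal L$ be the complex $L^2$ space with weight
$$
w(t)=\ell^{-d}\sum_Be^{-J(t_B)}1_B(t).
$$
The total mass of $w$ is at most a power of $L$. Let $V\subset\mathcal L$ consist of the complex combinations of components of $\psi$ that belong to $\mathcal L$, so $\dim V\le D$.

By (2), $w\le e^{o(L)}q_\Pi$ for every prior. Every translate of every $f_S$ is therefore within $e^{-L/2+o(L)}$ of $V$. Projecting onto $V^\perp$ and applying Minkowski's inequality gives, for any $\beta\in L^1$,
$$
\operatorname{dist}(f_S*\beta,V)\le e^{-L/2+o(L)}\|\beta\|_1.\tag{7}
$$

Let $I$ be the set of pairs $(B,\xi)$ with $\xi\in\frac{2\pi}\ell\mathbb Z^d$ such that
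$$
J(t_B)+2\pi\|\xi\|_\Delta\le(1-2\gamma)L,\qquad|a_S\cdot\xi|\ge1\ \text{ for all }S\in\mathcal S .
$$
By (3) and the remark following it, $|I|=(1+o(1))W((1-2\gamma)L)$. The functions
$$
u_{B,\xi}(t)=e^{J(t_B)/2}\,1_B(t)\,e^{i\xi\cdot t},\qquad(B,\xi)\in I,
$$
are orthonormal in $\mathcal L$.

Fix $(B,\xi)\in I$. Lemma A.3 provides $S$ with $J(t_B)+2\pi\|\xi\|_S\le(1-\gamma)L$. Take $\beta$ from Lemma A.4. By (W1) and (W2), the function $f_S*\beta$ differs negligibly from $i(a_S\cdot\xi)1_Be^{i\xi\cdot t}$, uniformly on the union of the cubes and hence in $\mathcal L$. Now (7) yields
$$
\operatorname{dist}(u_{B,\xi},V)\le e^{(J(t_B)+2\pi\|\xi\|_S-L)/2+o(L)}\le e^{-\gamma L/2+o(L)}.
$$
This tends to zero uniformly over $I$. Lemma A.1 gives $D\ge(1-o(1))|I|$. Letting $\gamma\to0$ proves $D(\varepsilon)\ge(1-o(1))W(L)$. ∎

### A.4 Proof of Theorem 4.1

**The model.** Put $\eta=\delta/5$. Let $N=2^k$ be the largest power of two with $2mN+1\le K$, so that $N\ge K/(4m)$. Let $\Omega=\{\pm1\}\times\mathbb F_2^k$. For $a=(a',a'')$ and $j=(j',j'')$ in $\Omega$, put
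$$
h_a(j)=a'j'(-1)^{a''\cdot j''}.
$$
Then $\sum_jh_a(j)=\sum_ah_a(j)=0$. Up to sign, the $h_a$ are $N$ orthonormal functions under the uniform law on $\Omega$.

The states are $0$ and the pairs $(i,a)\in\{1,\dots,m\}\times\Omega$. Set $P(0)=1/2$, $P(i,a)=1/(2m|\Omega|)$ and $\phi(z)=1\{z=0\}$.

Observations lie in $\Omega^m$, which carries the uniform law $U$. State $0$ emits $X\sim U$. State $(i,a)$ emits $X\sim U$ conditioned on its $i$th coordinate being $a$.

With probability $1-\eta$, the next state is drawn from $P$. Otherwise, state $0$ stays at $0$, and state $(i,a)$ moves to $(i,j)$ with probability $(1+h_a(j))/|\Omega|$. The two zero-sum identities show that this is a transition kernel preserving $P$. We start from $Z_1\sim P$, so every $X_t$ has law $U$.

**The filter.** Let $t\ge2$ and $X_{t-1}=\mathbf a=(a_1,\dots,a_m)$. The filtering law at time $t-1$ is supported on $0$ and the states $(i,a_i)$. Denote its masses by $s_0,s_1,\dots,s_m$. Then
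$$
\Pi_t(0)=\frac{1-\eta}2+\eta s_0,\qquad|\Omega|\,\Pi_t(i,j)=\frac{1-\eta}{2m}+\eta s_i\big(1+h_{a_i}(j)\big).
$$
Given the past, the density of $X_t$ with respect to $U$ is
$$
q(x)=\Pi_t(0)+\sum_i|\Omega|\,\Pi_t(i,x_i)=1+\eta\sum_{i=1}^ms_ih_{a_i}(x_i)\in[1-\eta,1+\eta].
$$
The updated masses are $s_0'=\Pi_t(0)/q(x)$ and $s_i'=|\Omega|\Pi_t(i,x_i)/q(x)$.

We claim that $1/(3m)\le s_i\le1/m$ for $i\ge1$ at all times. At time $1$, $s_i=1/(2m)$. Since $\eta\le1/5$, the induction step is
$$
\frac1{3m}\le\frac{1-\eta}{2m(1+\eta)}\le s_i'\le\frac1{2m}+\frac{2\eta}{m(1-\eta)}\le\frac1m .
$$
It follows that $1-\eta\le\Pi_t/P\le1+3\eta$, which proves property 1.

**The lower bound.** The exact filter is
$$
\mu_{\Pi_t}(x)=\frac{\Pi_t(0)}{q(x)}=\Pi_t(0)\int_0^\infty e^{-u}\prod_{i=1}^me^{-u\eta s_ih_{a_i}(x_i)}\,du .
$$
Let $\mathcal T$ be the orthogonal projection in $L^2(U)$ that centers a function in each of its $m$ coordinates. For $h=\pm1$ we have $e^{-ch}=\cosh c-h\sinh c$. Hence $\mathcal T\mu_{\Pi_t}=c_th_{\mathbf a}$, where $h_{\mathbf a}(x)=\prod_ih_{a_i}(x_i)$ and
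$$
|c_t|=\Pi_t(0)\int_0^\infty e^{-u}\prod_i\sinh(u\eta s_i)\,du\ \ge\ \frac25\,m!\Big(\frac\eta{3m}\Big)^m\ge\ \frac25\Big(\frac\delta{41}\Big)^m .
$$
Here we used $\sinh u\ge u$, $m!\ge(m/e)^m$ and $15e<41$.

Condition on the training data, and let $V$ be the span of the features. Since $q\ge4/5$ and $\mathcal T$ is a contraction,
$$
\mathbb E\Big[\big|A_t\psi(X_t)-\mu_{\Pi_t}(X_t)\big|^2\ \Big|\ X_{1:t-1}\Big]\ge\frac{16}{125}\Big(\frac\delta{41}\Big)^{2m}\operatorname{dist}(h_{\mathbf a},\mathcal TV)^2 .
$$
Because $\mathbf a=X_{t-1}$ has law $U$, the function $h_{\mathbf a}$ is, up to sign, uniformly distributed over $N^m$ orthonormal functions. By Lemma A.1, the expected squared distance is at least $1-D/N^m\ge1/2$. The mean squared error is therefore at least $\frac8{125}(\delta/41)^{2m}>\frac1{16}(\delta/41)^{2m}$. Averaging over the training data proves property 2. ∎
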